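\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cst}{C_{\mathrm{st}}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\rate}{\mathsf{R}}

\title{Tangent-Frame Noise against an Unknown Static Single-Antenna
Eavesdropper: Stealth Capacity and High-SNR Secrecy Capacity of Real
and Rank-Two Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian multi-antenna channel $H$ is overheard by a single-antenna
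eavesdropper whose channel vector is static and unknown. For real
channels of any rank and complex channels of rank two, we determine the
largest reliable rate at which the transmission looks to her like
Gaussian noise of covariance $Q$. If her gain is unbounded, this rate is
$\eta\log[\det(I+K)/(1+\tr K)]$ at every signal-to-noise ratio (SNR),
where $K=HQH^*$ and $\eta$ is $1/2$ (real) or $1$ (complex). It is
attained without a key and with exactly zero leakage, by sending only
artificial noise whose covariance carries the message. For bounded gain
we obtain an exact formula when $Q$ commutes with $H^*H$. On the same
channels, optimizing over $Q$ gives the ordinary secrecy capacity up to
a term that vanishes at high SNR. For complex channels of rank at least
three and positive definite $Q$, the unbounded-gain formula is a strict
upper bound.
\end{abstract}

\section{Introduction}
Artificial noise (AN) usually has one covariance for all messages, and
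the message travels in the mean of the signal. Han \emph{et
al.}~\cite{han2026} studied a different situation. When noise is
injected along the tangent of a Fourier curve, its covariance labels the
symbol, and a matched receiver gains by reading a label that a Euclidean
receiver ignores. They left open what such labels are worth as a secrecy
rate. An eavesdropper cannot be expected to keep the wrong metric. The
question is therefore whether there are covariance labels that she cannot
read with \emph{any} decoder, and how much information they can carry.

We answer this question for an eavesdropper with one antenna and an
arbitrary static channel. The simplest instance of our signal uses two
real antennas and $T$ time slots:
\begin{equation}
X=\begin{pmatrix}\xi^{\top}\\ (J_m\xi)^{\top}\end{pmatrix},
\qquad \xi\sim\mathcal N(0,I_T),
\label{eq:example}
\end{equation}
where the message $m$ selects a skew-symmetric orthogonal matrix $J_m$.
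The first antenna sends a random point, and the second sends a tangent
vector to the sphere through that point. Every fixed linear combination
of the rows is white Gaussian noise with a law that does not depend on
$m$. A receiver that sees both rows can identify $J_m$. We show that
signals of this kind achieve capacity under a stealth constraint.

The closest earlier work is that of He and Yener~\cite{he2014}. For an
unknown noiseless eavesdropper, static or time-varying, they found the
secure degrees of freedom, which determine the leading high-SNR term of
capacity. Schaefer and Loyka~\cite{schaefer2015} found compound secrecy
capacities under a gain bound; their rank-constrained result assumes
that the legitimate rank does not exceed the eavesdropper's. We treat the
opposite case. Related topics are AN with a fixed
covariance~\cite{goel2008}, known or finitely many eavesdropper
channels~\cite{khisti2010,khisti2011}, and secure space-time
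coding~\cite{hero2003,fakoorian2011}. In particular, Hero~\cite{hero2003}
obtained perfect secrecy from constant spatial inner products when the
eavesdropper does not know her own channel; here she knows it. We borrow
the stealth criterion of Hou and Kramer~\cite{hou2014} in normalized
form, orthogonal designs~\cite{alamouti1998,tarokh1999}, subspace
signaling~\cite{hochwald2000}, and the concavity of mutual information in
the matrix SNR~\cite{lamarca2009,payaro2009,reeves2018}.

For real channels and for complex channels of rank two, we prove:
(i)~an exact stealth capacity at every SNR, when the imitated covariance
commutes with $H^*H$ or the gain bound is at least $\tr H^*H$, with zero
leakage in the latter case (Theorem~\ref{thm:stealth}); and (ii)~the
ordinary secrecy capacity up to a vanishing high-SNR term, for every gain
bound (Theorem~\ref{thm:secrecy}). We also prove that (iii)~the formula
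in~(i) fails on complex channels of higher rank, for unbounded gain and
positive definite covariance (Proposition~\ref{prop:complex}). All
converses apply to arbitrary stochastic encoders.

\section{Model and decoders}
Let $\F=\R$ and $\eta=1/2$, or $\F=\C$ and $\eta=1$. A standard Gaussian
array has independent entries of unit variance, circularly symmetric if
$\F=\C$. The symbols $N,N',N_1,\ldots$ denote independent such arrays.
Logarithms are natural, and $\|\cdot\|$ is the Frobenius norm.

An input $X\in\F^{n\times L}$ of blocklength $L$ produces
\begin{equation}
Y=HX+N,\qquad Z=g^*X+N'
\label{eq:channel}
\end{equation}
at the receiver and the eavesdropper. The matrix $H$ is known to all.
After projection onto its column space it is $r\times n$ of rank $r$; we
assume $r\geqslant2$ and put $S=H^*H$. The vector $g\in\F^n$ is fixed
over the block and is known only to the eavesdropper. It is
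\emph{admissible} if $\|g\|^2\leqslant\lambda$, where
$\lambda\in(0,\infty]$. For $\lambda=\infty$ her SNR is arbitrarily
large. The message $M$ is uniform and the code is public. The encoder may
use private randomness, $\E\|X\|^2$ is finite, and there is no key.

A sequence of codes is reliable if $L\to\infty$ and its error probability
tends to zero. The \emph{secrecy capacity} $\Cs(P)$ is the supremum of
the rates of reliable sequences with $\E\|X\|^2\leqslant LP$ and
\begin{equation}
\sup_g\ \frac1L I(M;Z)\to0,
\label{eq:secrecy}
\end{equation}
where $g$ ranges over admissible vectors. For $Q\succeq0$, the
\emph{stealth capacity} $\Cst(Q)$ is the supremum of the rates of
reliable sequences with
\begin{equation}
\sup_g\ \frac1L D\bigl(P_{Z|M}\,\big\|\,
\mathcal N(0,(1+g^*Qg)I_L)\,\big|\,P_M\bigr)\to0.
\label{eq:stealth}
\end{equation}
The reference law is what she would see if the transmitter sent
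memoryless Gaussian noise of covariance $Q$. Condition~\eqref{eq:stealth}
implies~\eqref{eq:secrecy}. Our results are stated in terms of
\begin{align}
\rho(Q)&=\max\{\tr QR:\ 0\preceq R\preceq S,\ \tr R\leqslant\lambda\},
\label{eq:rho}\\
\Phi(Q)&=\eta\log\frac{\det(I+HQH^*)}{1+\rho(Q)}.
\label{eq:Phi}
\end{align}
If $\lambda\geqslant\tr S$, then $\rho(Q)=\tr HQH^*$.

\begin{definition}[Tangent frame]
A tangent frame is a real-linear map $G:\F^T\to\F^{r\times T}$ whose
first row is $\xi^\top$ and which satisfies
\begin{equation}
G(\xi)G(\xi)^*=\|\xi\|^2I_r .
\label{eq:frame}
\end{equation}
Its other rows are orthogonal tangent vectors to the sphere at $\xi$.
\end{definition}

These are full-rate orthogonal designs~\cite{tarokh1999}. For $\F=\R$,
take the rows $(J_i\xi)^\top$, where $J_1=I$ and $J_2,\ldots,J_r$ are
anticommuting skew-symmetric orthogonal matrices. Such Hurwitz--Radon
matrices exist whenever $2^{r-1}$ divides $T$. For $\F=\C$, $r=2$ and
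even $T$, take the Alamouti rows $\xi^\top$ and $(J_2\bar\xi)^\top$.
By~\eqref{eq:frame},
\begin{equation}
\|BG(\xi)O\|=\|B\|\,\|\xi\|
\label{eq:isometry}
\end{equation}
for every matrix $B$ with $r$ columns and every unitary
$O\in\F^{T\times T}$.

The basic signal is $X=AG(\xi)O$. Here $A$ is a fixed precoder, $\xi$ is
private standard Gaussian noise, and $O$ is the information symbol. Let
$\kappa=\|HA\|^2$, and let $\Pi_O$ be the real orthogonal projector onto
the range of $\xi\mapsto HAG(\xi)O$. By~\eqref{eq:isometry}, $Y$ given
$O$ is centered Gaussian with covariance $I+\kappa\Pi_O$ relative to the
noise. The determinant does not depend on $O$, so the matched decoder
minimizes
\begin{equation}
\|Y\|^2-\frac{\kappa}{1+\kappa}\|\Pi_OY\|^2 .
\label{eq:metric}
\end{equation}
This is the metric of~\cite{han2026} with a subspace in place of the
tangent line. All means are zero, so the Euclidean decoder cannot
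distinguish any two symbols.

\begin{remark}[Implementation]
An outer code selects a sequence of symbols $O$, and each symbol uses a
fresh $\xi$. The schemes below need $g$ to be constant only within each
group of $T$ slots. They make no secrecy claim against two colluding
antennas.
\end{remark}

\section{Stealth-capacity formulas}
For a random $W\in\F^{k\times L}$ with finite second moments and a matrix
$R\succeq0$, define
\begin{align*}
v(R)&=\tfrac1{\eta L}I(W;R^{1/2}W+N),\\
u(R)&=\tfrac1{\eta L}I(W;R^{1/2}W+N\mid M).
\end{align*}
Any observation $BW+N$ with $B^*B=R$ gives the same values, and
$\eta L(v-u)$ is its mutual information with $M$. Both functions are
nondecreasing and subadditive. With $\widehat Q=\E[WW^*]/L$ and
$a\geqslant1$, they satisfy the standard bounds
\begin{equation}
\begin{gathered}
u(R)\leqslant v(R)\leqslant\log\det(I+R\widehat Q),\\
v(aR)\leqslant v(R)+k\log a .
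\end{gathered}
\label{eq:standard}
\end{equation}
We use the known fact that $u$ and $v$ are \emph{concave} on the cone
$R\succeq0$, for every law of $W$~\cite{lamarca2009,reeves2018}.

We also need a continuity bound. For random $V,V'\in\F^d$ and
$0<\alpha<1$,
\begin{multline}
I(V';V'+N)\leqslant I(V;V+N)\\
+\eta d\log\frac1{1-\alpha}+\frac{\eta}{\alpha}\E\|V'-V\|^2 .
\label{eq:split}
\end{multline}
To see this, write $V'+N$ as the sum of $V+\sqrt{1-\alpha}\,N_1$ and
$V'-V+\sqrt\alpha\,N_2$. Then apply data processing, subadditivity
and~\eqref{eq:standard}. In particular, $u$ and $v$ are locally uniform
limits of the same functions for bounded truncations of $W$.

Take $W=X$, and let $g$ be a finitely supported random vector with
$\E gg^*\preceq S$. Fano's inequality, monotonicity and concavity show
that a reliable rate $\rate$ satisfies
\begin{equation}
\begin{aligned}
\rate/\eta&\leqslant v(S)-u(S)+o(1)\\
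&\leqslant v(S)-\E\,u(gg^*)+o(1).
\end{aligned}
\label{eq:basic}
\end{equation}
The average is over static eavesdroppers, and no reduction to one channel
use is needed. The next lemma chooses them by the extreme-point argument
of~\cite{pataki1998}.

\begin{lemma}[Equally strong eavesdroppers]\label{lem:mix}
For every $Q\succeq0$ there is a finitely supported random vector $g$
with $\E gg^*\preceq S$, every value of which satisfies
\[
\|g\|^2\leqslant\min\{\lambda,\tr S\},\qquad g^*Qg=\rho(Q).
\]
\end{lemma}

\begin{IEEEproof}
Let $R$ attain~\eqref{eq:rho}. It lies in the compact convex set of
matrices $R'\succeq0$ with $\tr R'=\tr R$ and $\tr QR'=\rho(Q)$. If such
an $R'$ has rank at least two, the self-adjoint matrices supported on its
range form a real space of dimension at least three. Some nonzero element
$E$ of that space has $\tr E=\tr QE=0$. Then $R'\pm tE$ lies in the set
for small $t$, so $R'$ is not extreme. Hence $R$ is a finite convex
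combination of matrices $gg^*$ from the set.
\end{IEEEproof}

\begin{proposition}[Stealth converse]\label{prop:converse}
Over either field, $\Cst(Q)\leqslant\Phi(Q)$ for all $H$, $Q$ and
$\lambda$.
\end{proposition}

\begin{IEEEproof}
Put $x=(1+g^*\widehat Qg)/(1+g^*Qg)$. The divergence
in~\eqref{eq:stealth}, divided by $\eta L$, equals
\[
[x-1-\log x]+[\log(1+g^*\widehat Qg)-u(gg^*)].
\]
Both brackets are nonnegative, so both tend to zero uniformly over
admissible $g$. It follows that $\widehat Q\to Q$ and
\begin{equation}
\sup_g\,\bigl|u(gg^*)-\log(1+g^*Qg)\bigr|\to0 .
\label{eq:boundary}
\end{equation}
Insert the vector of Lemma~\ref{lem:mix} into~\eqref{eq:basic}, and bound
$v(S)$ by~\eqref{eq:standard}.
\end{IEEEproof}

For achievability we superpose two tangent frames. One is driven by
Gaussian noise. The other is driven by a dummy codeword, which a weak
eavesdropper cannot tell from noise.

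\begin{proposition}[Tangent-frame coding]\label{prop:direct}
Let $\F=\R$ or $r=2$. Suppose that
\[
Q=A_1A_1^*+A_2A_2^*+Q_0,
\]
where $A_1,A_2\in\F^{n\times r}$, $Q_0\succeq0$ and $HQ_0=0$. Suppose
also that, for some $\nu\geqslant0$ and all admissible $g$,
\begin{equation}
\|A_1^*g\|^2\leqslant\nu\,(1+\|A_2^*g\|^2).
\label{eq:nu}
\end{equation}
Then codes of power $\tr Q$ give
\begin{equation}
\Cst(Q)\geqslant\eta\log
\frac{\det(I+HQH^*)}{(1+\nu)(1+\|HA_2\|^2)} .
\label{eq:direct}
\end{equation}
If $A_1=0$, then for every message and every $g\in\F^n$ the row $g^*X$
has exactly the law $\mathcal N(0,g^*Qg\,I_L)$.
\end{proposition}

\begin{IEEEproof}
Let $T\to\infty$ through lengths for which a tangent frame exists. Let
$c\in\F^T$ be uniform on a capacity-achieving spherical code for the
scalar Gaussian channel of SNR $\nu$~\cite{shannon1959}. For $\nu=0$ we
take a single codeword. By Fano's inequality we may assume
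\begin{equation}
\begin{gathered}
\|c\|^2=T,\qquad \mathsf H(c)\leqslant\eta T\log(1+\nu),\\
I(c;\sqrt\nu\,c+N)\geqslant\eta T\log(1+\nu)-o(T),
\end{gathered}
\label{eq:dummy}
\end{equation}
where $\mathsf H$ is entropy. An information symbol is a pair
$O=(O_1,O_2)$ of unitary matrices. It is sent as
\begin{equation}
X=A_1G(c)O_1+A_2G(\xi)O_2+Q_0^{1/2}N_0,
\label{eq:signal}
\end{equation}
with $c,\xi,N_0$ private and independent. By~\eqref{eq:isometry},
$\E\|X\|^2=T\tr Q$ for every $O$.

\emph{The eavesdropper.} Fix $O$ and $g$. By~\eqref{eq:isometry}, the map
$\xi\mapsto g^*A_iG(\xi)O_i$ is $\|A_i^*g\|$ times a real-linear isometry
of $\F^T$ onto itself. Such isometries preserve the standard Gaussian
law. This proves the last assertion of the proposition.

In general, $Z$ is an isometric image of $\|A_1^*g\|c$ plus white
Gaussian noise of variance $1+\|A_2^*g\|^2+g^*Q_0g$. By~\eqref{eq:nu},
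the SNR of $c$ is some $\nu'\leqslant\nu$. The divergence of $Z$ from the
reference law equals that of $\sqrt{\nu'}c+N$ from
$\mathcal N(0,(1+\nu')I)$. By data processing it is at most its value at
$\nu'=\nu$, which is
\begin{equation}
\eta T\log(1+\nu)-I(c;\sqrt\nu\,c+N)=o(T).
\label{eq:leak}
\end{equation}
This is the usual property of good codes~\cite{shamai1997}. The bound
does not depend on $O$ or on the admissible $g$.

\emph{The receiver.} Let $O_1,O_2$ be independent and Haar distributed.
Then $G(c)O_1=\sqrt T\,U_1$ and $G(\xi)O_2=\|\xi\|U_2$. The $U_i$ are
independent uniform $r\times T$ matrices with orthonormal rows,
independent of $(c,\xi)$. Let $\Lambda_1,\Lambda_2$ be further
independent copies of $(NN^*)^{1/2}$, with $N$ of size $r\times T$. By
the polar decomposition, each $\Lambda_iU_i$ is standard Gaussian. Thus
\[
X'=A_1\Lambda_1U_1+A_2\Lambda_2U_2+Q_0^{1/2}N_0
\]
has independent Gaussian columns of covariance $Q$. Moreover,
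\[
\E\|\Lambda_i-\sqrt T I\|^2\leqslant T^{-1}\E\|\Lambda_i^2-TI\|^2=O(1),
\]
and likewise $\E(\|\xi\|-\sqrt T)^2=O(1)$. Hence $\E\|X'-X\|^2=O(1)$.
Applying~\eqref{eq:split} to $HX$ and $HX'$ with $\alpha=T^{-1/2}$ gives
\[
I(X;Y)\geqslant\eta T\log\det(I+HQH^*)-O(\sqrt T).
\]
Given $(O,c)$, the receiver sees $\xi$ through an isometry scaled by
$\|HA_2\|$, and it does not see $N_0$. Therefore
\[
I(X;Y\mid O)\leqslant\mathsf H(c)+\eta T\log(1+\|HA_2\|^2).
\]
Since $I(O;Y)=I(X;Y)-I(X;Y\mid O)$, the ratio $I(O;Y)/T$ is at least the
right side of~\eqref{eq:direct} minus $o(1)$.

For fixed $T$, apply the channel coding theorem to the memoryless channel
$O\mapsto Y$. Given the message, the eavesdropper's blocks are
independent, so her divergence per slot is at most~\eqref{eq:leak}
divided by $T$. Letting the outer blocklength grow, and then $T$,
completes the proof.
\end{IEEEproof}

\begin{theorem}[Exact stealth capacity]\label{thm:stealth}
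Let $\F=\R$, or let $\F=\C$ and $r=2$. Put $K=HQH^*$.

\emph{(i) Strong eavesdropper.} If $\tr S\leqslant\lambda\leqslant\infty$,
then for every $Q\succeq0$,
\begin{equation}
\Cst(Q)=\eta\log\frac{\det(I+K)}{1+\tr K}.
\label{eq:main}
\end{equation}
Every smaller rate is achieved by codes for which the noiseless
observation $g^*X$ is white Gaussian and exactly independent of $M$, for
every $g\in\F^n$.

\emph{(ii) Any gain bound.} If $QS=SQ$, then $\Cst(Q)=\Phi(Q)$ for every
$\lambda\in(0,\infty]$.

In both cases the codes have power $\tr Q$.
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:converse} gives both upper bounds.

For~(i), write $Q=AA^*$ with $A$ square. After multiplying $A$ on the
right by a unitary matrix, the last $n-r$ columns of $HA$ vanish. Let
$A_2$ consist of the first $r$ columns of $A$. Apply
Proposition~\ref{prop:direct} with $A_1=0$, $\nu=0$ and
$Q_0=Q-A_2A_2^*$, noting that $\|HA_2\|^2=\tr K$.

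For~(ii), we may assume $\lambda<\infty$. Choose a basis in which
$Q=\diag(q_i)$ and $S=\diag(s_1,\ldots,s_r,0,\ldots,0)$. Replacing $R$ by
its diagonal in~\eqref{eq:rho} preserves feasibility and the objective.
Linear programming duality then gives
\begin{equation}
\rho(Q)=\min_{\theta\geqslant0}
\Bigl\{\lambda\theta+\sum_{i=1}^rs_i(q_i-\theta)_+\Bigr\}.
\label{eq:dual}
\end{equation}
Take a minimizing $\theta$, and for $i\leqslant r$ set
\[
\nu=\lambda\theta,\qquad b_i=\frac{(q_i-\theta)_+}{1+\nu},\qquad
a_i=q_i-b_i\geqslant0 .
\]
Let $A_1=\diag(\sqrt{a_i})$ and $A_2=\diag(\sqrt{b_i})$, padded with zero
rows, and let $Q_0$ be the part of $Q$ on the kernel of $H$. Since
$a_i-\nu b_i=\min\{q_i,\theta\}$,
\[
\|A_1^*g\|^2-\nu\|A_2^*g\|^2\leqslant\theta\|g\|^2\leqslant\nu ,
\]
which is~\eqref{eq:nu}. Finally,
$(1+\nu)(1+\sum_is_ib_i)=1+\rho(Q)$ by~\eqref{eq:dual}.
\end{IEEEproof}

The rate~\eqref{eq:main} is positive whenever $K$ has rank at least two,
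however small the power. It does not depend on $\lambda$, so gain beyond
$\tr S$ is worthless to the eavesdropper. The restriction on complex
channels is not an artifact of the construction.

\begin{proposition}[Obstruction in higher complex rank]\label{prop:complex}
Let $\F=\C$, $r\geqslant3$, $Q\succ0$ and $\lambda=\infty$. Then
$\Cst(Q)$ is strictly smaller than the right side of~\eqref{eq:main}.
\end{proposition}

\begin{IEEEproof}
We first derive a differential inequality for $u$ when
$W\in\C^{r\times L}$ is bounded. Given $M$ and $R^{1/2}W+N$, let $D,D'$
be independent copies of $W$ minus its conditional mean. On $R\succ0$ the
function $u$ is smooth. Its derivatives in a Hermitian direction $E$ are
\begin{align*}
L\,\partial_Eu&=\E\tr(D^*ED),\\
L\,\partial_E^2u&=-2\,\E\bigl(\re\tr(D^*ED')\bigr)^2 .
\end{align*}
These are the gradient and Hessian formulas
of~\cite{payaro2009,reeves2018} in complex notation. Let
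$\Delta=\sum_a\partial_{E_a}^2$, summed over an orthonormal basis of the
Hermitian matrices, and put $\Xi=D'D^*$. Then
\begin{multline*}
-L\bigl(\Delta+\tfrac12\partial_I^2\bigr)u
=\E\Bigl[\|\Xi\|^2+\re\tr(\Xi^2)\\
+\tfrac12|\tr\Xi|^2+\tfrac12\re\bigl((\tr\Xi)^2\bigr)\Bigr].
\end{multline*}
Write $\E_0$ for expectation given $M$ and the output, and set
$\Omega_{at,bs}=\E_0[D_{at}D_{bs}]$. Then $\E_0(\tr\Xi)^2=\|\Omega\|^2$,
and hence $\E_0|\tr\Xi|^2\geqslant\|\Omega\|^2$. Also
\[
\bigl|\E_0\tr(\Xi^2)\bigr|
=\Bigl|\sum_{a,t,b,s}\Omega_{at,bs}\overline{\Omega_{bt,as}}\Bigr|
\leqslant\|\Omega\|^2 .
\]
The last three terms therefore have a nonnegative total expectation. For
the first term,
$\E_0\|\Xi\|^2=\|\E_0D^*D\|^2\geqslant(\E_0\|D\|^2)^2/L$. Jensen's
inequality now gives
\begin{equation}
\bigl(\Delta+\tfrac12\partial_I^2\bigr)u\leqslant-(\partial_Iu)^2 .
\label{eq:pde}
\end{equation}

Suppose that~\eqref{eq:main} holds. By a diagonal argument, one reliable
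sequence satisfies~\eqref{eq:stealth} and attains that rate. Let $u_L$ be
the function $u$ for $W=K^{-1/2}HX$. Every linear combination of the rows
of $W$ is admissible. Every $R\succeq0$ is an average of rank-one
matrices with the same trace. Thus~\eqref{eq:boundary} and concavity give
\[
u_L(R)\geqslant\log(1+\tr R)-o(1)
\]
uniformly in $R$. The first line of~\eqref{eq:basic} gives
$u_L(K)\leqslant\log(1+\tr K)+o(1)$.

Fix a closed ball about $K$ inside the cone $R\succ0$.
By~\eqref{eq:split}, we may replace each $W$ by a bounded truncation and
keep both estimates on this ball. Let $R_L$ minimize
\[
u_L(R)-\log(1+\tr R)+\|R-K\|^4
\]
over the ball. The two estimates force $R_L\to K$, so the minimum is
eventually interior. Put $\tau=1+\tr K$. The first- and second-order
conditions at $R_L$ give $\partial_Iu_L\to r/\tau$ and
\[
\bigl(\Delta+\tfrac12\partial_I^2\bigr)u_L
\geqslant-\frac{r+r^2/2}{\tau^2}-o(1).
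\]
Together with~\eqref{eq:pde}, this yields $r+r^2/2\geqslant r^2$. Hence
$r\leqslant2$, a contradiction.
\end{IEEEproof}

\section{Projection geometry and secrecy-capacity analysis}
We now drop the stealth requirement. The eavesdropper's observation may
then be far from Gaussian. For example, a lattice code can have
projections of small entropy, which might be cheaper to hide. We show
that this brings only a vanishing gain at high SNR.

\subsection{Projection geometry}
For $V\in\F^{k\times L}$, define the normalized entropy
\[
\bar h(V)=\frac{h(V)-h(N)}{\eta L},
\]
where $N$ has the same size as $V$. Then
$\bar h(V)\leqslant\log\det(\E VV^*/L)$, and
$\bar h(BV)=\bar h(V)+\log|\det B|^2$ for invertible $B$. For a unit
vector $w$, put
\[
\varphi_w(t)=\bar h(w^*W+\sqrt t\,N).
\]
The function $\varphi_w(t)$ is nondecreasing, and $\varphi_w(t)-\log t$
is nonincreasing.

The next lemma says that if $W$ has nearly maximal entropy, then close to
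every direction there is a projection with little fine structure. It is
in the spirit of Marstrand's projection theorem~\cite{marstrand1954}, and
its bound does not depend on the blocklength.

\begin{lemma}[A smooth projection near every direction]\label{lem:smooth}
Let $W\in\F^{r\times L}$ with $r\geqslant2$ and $\E\|W\|^2\leqslant LP$.
Let $0<\varepsilon\leqslant b$ and $0<\delta<1$, and let $m\geqslant1$ be
an integer. For every unit vector $w$ there is a unit vector $z$ with
$\|zz^*-ww^*\|_{\mathrm{op}}\leqslant\sqrt\delta$ and
\begin{multline}
\varphi_z(b)-\varphi_z(\varepsilon)\leqslant\frac{b\delta}{\varepsilon}\\
+\frac{r\log(P+r\varepsilon+b\delta^{-m})
-\bar h(W+\sqrt\varepsilon N)}{m}.
\label{eq:smooth}
\end{multline}
\end{lemma}

\begin{IEEEproof}
Choose a unit vector $w'\perp w$, and set
\[
z_i=\sqrt{1-\delta^i}\,w+\delta^{i/2}w',\qquad t_i=b\delta^{-i}.
\]
For $i\geqslant1$ we have
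$\|z_iz_i^*-ww^*\|_{\mathrm{op}}=\delta^{i/2}\leqslant\sqrt\delta$. Add
noise in the direction $w'$ and define
\[
\psi(t)=\bar h(W+\sqrt\varepsilon N+\sqrt t\,w'N_1),
\]
where $N_1$ is a row. The increment $\psi(t_i)-\psi(t_{i-1})$ is the
normalized mutual information between the additional noise and the
resulting array. Multiplying that array by $z_i^*$ cannot increase it.
Since $|z_i^*w'|^2=\delta^i$,
\begin{align*}
\psi(t_i)-\psi(t_{i-1})
&\geqslant\varphi_{z_i}(\varepsilon+b)-\varphi_{z_i}(\varepsilon+b\delta)\\
&\geqslant\varphi_{z_i}(b)-\varphi_{z_i}(\varepsilon)-b\delta/\varepsilon .
\end{align*}
Sum over $i=1,\ldots,m$. The left side telescopes, with
$\psi(t_m)\leqslant r\log(P+r\varepsilon+t_m)$ and
$\psi(t_0)\geqslant\bar h(W+\sqrt\varepsilon N)$. At least one $z_i$
therefore satisfies~\eqref{eq:smooth}.
\end{IEEEproof}

\subsection{Secrecy capacity at high SNR}
Define
\[
\Phi^\star(P)=\max\{\Phi(Q):\ Q\succeq0,\ QS=SQ,\ \tr Q\leqslant P\}.
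\]
This is a power allocation over the $r$ eigenmodes of $H$.

\begin{theorem}[Secrecy capacity up to a vanishing term]\label{thm:secrecy}
Let $\F=\R$, or let $\F=\C$ and $r=2$. Fix $H$ and
$\lambda\in(0,\infty]$. Then $\Cs(P)\geqslant\Phi^\star(P)$ for every
$P$, and as $P\to\infty$,
\begin{equation}
\Cs(P)\leqslant\Phi^\star(P)+O\!\left(\frac{\log\log P}{\log P}\right).
\label{eq:highsnr}
\end{equation}
The upper bound also holds for complex channels of every rank
$r\geqslant2$.
\end{theorem}

\begin{IEEEproof}
The lower bound follows from Theorem~\ref{thm:stealth}. For the converse,
use the singular bases of $H$, and let $W$ consist of the $r$ rows of $X$
that reach the receiver. We consider only eavesdroppers supported on
these rows. Thus $S=\diag(s_1,\ldots,s_r)\succ0$ and $Y=S^{1/2}W+N$.

Fix a large $P$ and an achievable secrecy rate $\rate$. Below, $o(1)$
refers to $L\to\infty$, and all other constants depend only on $H$ and
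$\lambda$. Uniform power allocation gives
$\Phi^\star(P)\geqslant\eta(r-1)\log P-O(1)$, so we may assume the same
lower bound on $\rate$. By~\eqref{eq:secrecy}, $v(gg^*)-u(gg^*)\to0$
uniformly over admissible $g$. Hence~\eqref{eq:basic} becomes
\begin{equation}
\rate/\eta\leqslant\E\bigl[v(S)-v(gg^*)\bigr]+o(1)
\label{eq:basic2}
\end{equation}
for every admissible random $g$ with $\E gg^*\preceq S$.

\emph{The input has nearly maximal entropy.} Let
$a=\min\{\lambda,s_{\min}\}$, and let $g$ be uniform on the coordinate
vectors scaled by $\sqrt a$. Subadditivity and~\eqref{eq:standard} give
\[
\E\,v(gg^*)\geqslant v(aI)/r\geqslant v(S)/r-\log(s_{\max}/a).
\]
Substituting in~\eqref{eq:basic2}, we obtain for large $L$
\begin{equation}
v(S)\geqslant r\log P-O(1).
\label{eq:full}
\end{equation}
Since $v(S)\leqslant\log\det(I+S\widehat Q)$ and
$\tr\widehat Q\leqslant P$, it follows that $\widehat Q\succeq c_0PI$ for
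a constant $c_0>0$. The matrix $(a/r)I$ is feasible in~\eqref{eq:rho}, so
$\rho(\widehat Q)\geqslant ac_0P$.

\emph{Choice of eavesdroppers.} Set
\[
\varepsilon=\frac1{\tr S},\quad b=\frac1{s_{\min}},\quad
\delta=\frac1{\log^2P},\quad
m=\Bigl\lfloor\frac{\log P}{\log(1/\delta)}\Bigr\rfloor .
\]
Then $\delta^{-m}\leqslant P$, and
\[
\bar h(W+\sqrt\varepsilon N)=v(I/\varepsilon)+r\log\varepsilon
\geqslant v(S)-O(1).
\]
By~\eqref{eq:full}, the right side of~\eqref{eq:smooth} is at most a
quantity $\zeta=O(\log\log P/\log P)$.

Take $g$ from Lemma~\ref{lem:mix} for $\widehat Q$. For each of its
values, let $z$ be the vector given by Lemma~\ref{lem:smooth} for
$w=g/\|g\|$. Put
\[
\tilde g=\sqrt{1-\gamma}\,\|g\|\,z,\qquad \gamma=b\sqrt\delta\,\tr S,
\]
where $\gamma<1$ for large $P$. The vector $\tilde g$ is admissible, and
\[
\E\,\tilde g\tilde g^*\preceq(1-\gamma)(S+\sqrt\delta\,(\tr S)I)
\preceq(1-\gamma^2)S .
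\]
Moreover, $|z^*\widehat Qz-w^*\widehat Qw|\leqslant\sqrt\delta P$ and
$w^*\widehat Qw\geqslant c_0P$. Therefore
\begin{equation}
\tilde g^*\widehat Q\tilde g\geqslant
\bigl(1-O(\sqrt\delta)\bigr)\bigl(1+\rho(\widehat Q)\bigr).
\label{eq:strength}
\end{equation}

\emph{Comparison with a Gaussian input.} Let
$\widetilde Y=W+S^{-1/2}N$. Since $\|\tilde g\|^{-2}\geqslant\varepsilon$
and $z^*S^{-1}z\leqslant b$,
\begin{align*}
v(\tilde g\tilde g^*)
&=\log\|\tilde g\|^2+\varphi_z(\|\tilde g\|^{-2})\\
&\geqslant\log\|\tilde g\|^2+\varphi_z(b)-\zeta
\geqslant\bar h(\tilde g^*\widetilde Y)-\zeta .
\end{align*}
The time-averaged second-moment matrix of $\widetilde Y$ is
$\Sigma=\widehat Q+S^{-1}$. Complete the row $\tilde g^*$ to an
invertible matrix by rows $B$ with $B\Sigma\tilde g=0$. Subadditivity of
entropy and the bound
$\bar h(B\widetilde Y)\leqslant\log\det(B\Sigma B^*)$ give
\[
\bar h(\widetilde Y)-\bar h(\tilde g^*\widetilde Y)
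\leqslant\log\det\Sigma-\log(\tilde g^*\Sigma\tilde g).
\]
Also $v(S)=\bar h(\widetilde Y)+\log\det S$. Combining these relations
yields
\[
v(S)-v(\tilde g\tilde g^*)\leqslant
\log\frac{\det(I+S\widehat Q)}{\tilde g^*\widehat Q\tilde g}+\zeta .
\]
By~\eqref{eq:basic2} and~\eqref{eq:strength},
\[
\rate\leqslant\Phi(\widehat Q)+O(\zeta+\sqrt\delta)+o(1).
\]

Finally, replace $\widehat Q$ by its diagonal. The determinant does not
decrease, by Hadamard's inequality. The value of $\rho$ does not
increase, because for a diagonal argument the maximum in~\eqref{eq:rho}
is attained at a diagonal $R$. Hence
$\Phi(\widehat Q)\leqslant\Phi^\star(P)$, which
proves~\eqref{eq:highsnr}.
\end{IEEEproof}

\begin{corollary}[Equal eigenmodes]\label{cor:white}
Let $H=I_r$, with $\F=\R$ or $r=2$. Put $p=P/r$ and
$\ell=\min\{\lambda,r\}$. Then
\[
\Cst(pI)=\eta\log\frac{(1+p)^r}{1+\ell p}
\]
for every $p$, and as $P\to\infty$,
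\[
\Cs(P)=\eta\bigl[(r-1)\log p-\log\ell\bigr]+o(1).
\]
\end{corollary}

\begin{IEEEproof}
Let $\bar q=\tr Q/r$. The choice $R=(\ell/r)I$ gives
$\rho(Q)\geqslant\ell\bar q$, and $\det(I+Q)\leqslant(1+\bar q)^r$. Both
are equalities for $Q=\bar qI$. The ratio $(1+\bar q)^r/(1+\ell\bar q)$
is nondecreasing because $\ell\leqslant r$. Thus
$\Phi^\star(P)=\Phi(pI)$, and Theorems~\ref{thm:stealth}
and~\ref{thm:secrecy} apply.
\end{IEEEproof}

For comparison, let $\lambda=\infty$ and consider a scheme of the type
used in~\cite{he2014}: a Gaussian wiretap code with white AN of power
fraction $\beta$. Its rate is
\[
\eta\Bigl[r\log\frac{1+p}{1+\beta p}+\log\beta\Bigr]_+ .
\]
This is zero for every $\beta$ when $p\leqslant1/(r-1)$. For larger $p$
the best choice is $\beta p=1/(r-1)$, and the high-SNR gap to capacity is
$\eta(r-1)\log\frac r{r-1}$. On the complex $2\times2$ channel the gap is
one bit per channel use, or $3$~dB. Tangent-frame noise closes it with
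exactly zero leakage.

\section{Conclusion}
Symbol-dependent noise covariance can give secrecy against an
eavesdropper who knows the code and decodes optimally. Against an unknown
static single-antenna eavesdropper, on real channels and complex channels
of rank two, tangent frames achieve the stealth capacity in the cases of
Theorem~\ref{thm:stealth}. They also achieve the ordinary secrecy
capacity up to a vanishing high-SNR term.

Two features stand out. First, once the gain bound reaches $\tr H^*H$, it
is optimal under stealth to spend all the power on AN and to put the
whole message in its covariance. Second, for unbounded gain and positive
definite $Q$, formula~\eqref{eq:main} holds exactly when the channel is
real or has rank two. The ordinary secrecy capacity at finite SNR, the
exact value for complex rank at least three, and eavesdroppers with
several antennas are not determined here.

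\begingroup\scriptsize
\begin{thebibliography}{99}

\bibitem{han2026}
B.~Han, H.~Chen, M.~Sun, H.~V. Poor, and H.~D. Schotten, ``Matched and
Euclidean-mismatched decoding on Fourier-curve constellations with
tangent noise,'' arXiv:2604.14844, 2026.

\bibitem{he2014}
X.~He and A.~Yener, ``MIMO wiretap channels with unknown and varying
eavesdropper channel states,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
no.~11, pp.~6844--6869, 2014; arXiv:1007.4801.

\bibitem{schaefer2015}
R.~F. Schaefer and S.~Loyka, ``The secrecy capacity of compound Gaussian
MIMO wiretap channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10,
pp.~5535--5552, 2015.

\bibitem{goel2008}
S.~Goel and R.~Negi, ``Guaranteeing secrecy using artificial noise,''
\emph{IEEE Trans. Wireless Commun.}, vol.~7, no.~6, pp.~2180--2189, 2008.

\bibitem{khisti2010}
A.~Khisti and G.~W. Wornell, ``Secure transmission with multiple
antennas---II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf.
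Theory}, vol.~56, no.~11, pp.~5515--5532, 2010.

\bibitem{khisti2011}
A.~Khisti, ``Interference alignment for the multiantenna compound wiretap
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5,
pp.~2976--2993, 2011.

\bibitem{hero2003}
A.~O. Hero, ``Secure space-time communication,'' \emph{IEEE Trans. Inf.
Theory}, vol.~49, no.~12, pp.~3235--3249, 2003.

\bibitem{fakoorian2011}
S.~A.~A. Fakoorian, H.~Jafarkhani, and A.~L. Swindlehurst, ``Secure
space-time block coding via artificial noise alignment,'' in \emph{Proc.
Asilomar Conf. Signals, Syst., Comput.}, 2011.

\bibitem{hou2014}
J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and
stealth,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{alamouti1998}
S.~M. Alamouti, ``A simple transmit diversity technique for wireless
communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~16, no.~8,
pp.~1451--1458, 1998.

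\bibitem{tarokh1999}
V.~Tarokh, H.~Jafarkhani, and A.~R. Calderbank, ``Space-time block codes
from orthogonal designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~45,
no.~5, pp.~1456--1467, 1999.

\bibitem{hochwald2000}
B.~M. Hochwald and T.~L. Marzetta, ``Unitary space-time modulation for
multiple-antenna communications in Rayleigh flat fading,'' \emph{IEEE
Trans. Inf. Theory}, vol.~46, no.~2, pp.~543--564, 2000.

\bibitem{lamarca2009}
M.~Lamarca, ``Linear precoding for mutual information maximization in
MIMO systems,'' in \emph{Proc. Int. Symp. Wireless Commun. Syst.}, 2009.

\bibitem{payaro2009}
M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual
information, differential entropy, and entropy power in linear vector
Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8,
pp.~3613--3628, 2009.

\bibitem{reeves2018}
G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a
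function of matrix SNR for linear Gaussian channels,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{pataki1998}
G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and
the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.},
vol.~23, no.~2, pp.~339--358, 1998.

\bibitem{shannon1959}
C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian
channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, no.~3, pp.~611--656,
1959.

\bibitem{shamai1997}
S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~836--846, 1997.

\bibitem{marstrand1954}
J.~M. Marstrand, ``Some fundamental geometrical properties of plane sets
of fractional dimensions,'' \emph{Proc. London Math. Soc.}, ser.~3,
vol.~4, pp.~257--302, 1954.

\end{thebibliography}
\endgroup
\end{document}
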